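\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Sparse Representations Break the Misspecification Barrier\\ in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse representations are widely used to approximate value functions, but it has been unclear what sparsity alone guarantees. With $k$ dense features that fit the value function to within $\eps$, every agent that uses polynomially many samples can be forced to make errors of about $\sqrt{k}\,\eps$. In this work, we prove that this barrier disappears when a bounded number of features is active in each state. For every such representation, learned or hand-designed, rollouts from $k^{1+o(1)}$ states suffice to predict all values to within $k^{o(1)}\eps$. These states are selected online, from an arbitrary stream, by a greedy rule. The same improvement follows for control with resets, and for exploration without resets in deterministic domains. We also prove that the error cannot be bounded by $\eps$ times a polynomial in $\log k$ and the number of active features, even for binary representations.
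\end{abstract}

\section{Introduction}

A representation for a large reinforcement learning problem is never exact. Its usefulness depends on how well it can express the value function, and also on how much of that accuracy an agent can realize from limited experience. In practice, representations with few active features per state have done well. They include tile coding \citep{sutton1996}, the supervised sparse codes of \citet{le2017}, and sparse neural network layers \citep{liu2019,pan2021}.

For general features, the theory is discouraging. Suppose that $k$ features express the values to within $\eps$ in every state. Reaching error $O(\eps)$ can take exponentially many samples \citep{du2020a}, and with polynomially many the best worst-case error is $\sqrt{k}\,\eps$, up to logarithmic factors \citep{lattimore2020,vanroy2019}. The same factor is needed for planning with resets \citep{yin2022,weisz2022} and for exploration in deterministic domains \citep{du2020b}. Known ways to avoid it include assuming a small set of anchor states from which all others can be extrapolated \citep{zanette2019}, and assuming that the weight vector is sparse \citep{dong2023,du2024}.

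Neither assumption describes a sparse code. There, every weight may be nonzero, and it is the feature vector of each state that has only $s$ nonzero entries. One can treat each set of active features as a separate problem, but there are about $k^s$ such sets, and doing so gives up generalization between them. For vectors of the form $e_i-e_j$, graph spanners do much better \citep{althofer1993}. Their analysis rests on short cycles, whereas for $s\ge3$ there can be far more than $k$ sparse vectors with no short linear dependency. The closest result we know for general $s$ concerns a Euclidean, offline analogue in sparse regression, where \citet{kelner2023} improve $k^s$ to $k^{s-1/2}$.

In this work, we show that sparsity alone is enough. For any fixed $s$ and $\delta>0$, a greedy rule selects $k^{1+\delta+o(1)}$ anchor states from any stream of states, and amplifies the approximation error by only $\exp(O((\log\log k)^s))$. We assume no incoherence, coverage, smoothness or randomness, and the size of the weights enters only through a double logarithm. We derive guarantees for policy evaluation and for control. We then show that a superlinear number of anchors is necessary, and that the amplification must grow at least like $\exp(\Omega(\sqrt s))$.

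\section{Background}

We consider a Markov decision process with countably many states, finitely many actions, rewards in $[0,1]$ and discount $\gamma\in[0,1)$. The value functions of a policy $\pi$ are $V^\pi$ and $Q^\pi$, and the optimal ones are $V^*$ and $Q^*$. An agent has \emph{resets} if it can start a rollout from any state that it has already seen. We write $[n]=\{1,\dots,n\}$, and logarithms are natural.

A representation assigns a vector $\phi(x)\in[-1,1]^k$ to each state, or state-action pair, $x$. For $0<\eps\le1\le b$, a function $f$ is \emph{$(\eps,b)$-linear} if some $w$ with $\|w\|_\infty\le b$ satisfies
\[
|f(x)-\phi(x)^\top w|\le\eps\qquad\text{for all }x.
\]
The \emph{amplification} of an agent is its largest error divided by $\eps$.

The obstacle to small amplification is the following. Call $m\ge4$ feature vectors \emph{$\Lambda$-separated} if for each $y$ there is a $w_y$ with
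\[
\phi(y)^\top w_y=1,\qquad |\phi(x)^\top w_y|\le1/\Lambda\quad\text{for all }x\ne y.
\]
Suppose that episodes last one step and only an unknown state $y$ gives reward $1$. The approximation error is then at most $\eps=1/\Lambda$. An agent that samples at most $m/4$ states identifies a uniformly random $y$ with probability at most $1/4+1/m$. When it fails, some prediction is wrong by at least $1/2$, so its amplification is at least $\Lambda/2$. For any constant $c$, there are $k^c$ dense vectors that are $\Omega(\sqrt{k/\log k})$-separated \citep{du2020a,lattimore2020}.

\section{Extrapolation from Sparse Codes}

We make one structural assumption.

\medskip\noindent
\textbf{Assumption 1} \textit{Every feature vector is $s$-sparse: it has at most $s$ nonzero entries.}
\medskip

Tile coding with $s$ tilings satisfies this assumption, with or without hashing. So does sparse coding of $d$-dimensional observations with any fixed dictionary, with $s=d$. Indeed, minimizing the $\ell_1$ norm among codes with a given reconstruction is a linear program with $d$ equality constraints, so some optimal code has at most $d$ nonzero entries. The experiments of \citet{le2017} have $d\in\{2,4\}$ and $k\gg d$. Our results do not depend on how the dictionary was learned.

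Fix $\Lambda\ge1$ and $\zeta>0$. We say that $\phi$ is \emph{covered} by vectors $\phi_1,\dots,\phi_n$ if there is a $\lambda\in\RR^n$ with
\begin{equation}\label{eq:cover}
\|\lambda\|_1\le\Lambda,\qquad \Big\|\phi-\sum_i\lambda_i\phi_i\Big\|_1\le\zeta .
\end{equation}
Covering permits extrapolation. Let $f$ be $(\eps,b)$-linear, let $\zeta=\eps/b$, and suppose that we have labels $\hat f(x_i)$ within $\eps$ of $f(x_i)$. If $\phi(x)$ is covered by the $\phi(x_i)$, then
\begin{equation}\label{eq:predict}
\Big|f(x)-\sum_i\lambda_i\hat f(x_i)\Big|\le\eps+b\zeta+2\Lambda\eps\le4\Lambda\eps .
\end{equation}

\section{Algorithm for Sparse Representations}

The algorithm keeps a \emph{core set} of labelled states, initially empty. When a state arrives, it tests by linear programming whether the core set covers it. If so, it predicts as in \eqref{eq:predict}, choosing $\lambda$ by any fixed rule. If not, it labels the state using rollouts and adds it to the core set. Its cost is determined by how often the second case can occur.

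\subsection{The Core Set Stays Almost Linear}

\begin{theorem}[Size of the core set]\label{thm:core}
For every $s\ge2$ there is a constant $C_s$ with the following property. Let $k\ge1$ and $\delta,\zeta\in(0,1]$, and set
\begin{equation}\label{eq:params}
\Lambda=\exp\Big(C_s\,\delta^{-s^2}\big(\log\log(16k/\zeta)\big)^s\Big),\qquad m=\lceil\Lambda k^{1+\delta}\rceil .
\end{equation}
Every sequence $\phi_1,\dots,\phi_m$ of $s$-sparse vectors in $[-1,1]^k$ has a term that is covered by its predecessors. In particular, the core set always has fewer than $m$ elements.
\end{theorem}

For fixed $s$ and $1/\zeta$ polynomial in $k$, the choice $\delta=(\log k)^{-1/(2s^2)}$ gives $\Lambda=k^{o(1)}$ and $m=k^{1+o(1)}$.

We obtain the coefficients in \eqref{eq:cover} from a weighted least-squares problem. The difficulty is that its Gram matrix can have many tiny eigenvalues, caused by near-cancellations among any subset of the $s$ active features. We therefore cluster the sequence once for each subset (Part 1), in such a way that random walks mix quickly inside the clusters (Part 2). We then feed the vectors in one at a time, with reduced weight on those that are too informative (Part 3). An induction over subsets controls the inverse Gram matrix entry by entry, and shows that weights are rarely reduced (Part 4). A vector that receives full weight is covered (Part 5). The clusters and weights are used only in the analysis.

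Several ingredients have precedents. Part 1 is an entropy-increment argument \citep{tao2006}, and its role resembles that of the decomposition of \citet{arora2015}. Rescaling a sparse matrix to control its spectrum appears in \citet{barak2011}. Weighting by online leverage appears in \citet{cohen2016} and \citet{he2022}. The expansion over subsets is modelled on cluster expansions for many-body operators \citep{hunziker1966}.

\begin{proof}
For $x\in[m]$, write $\phi_x=\sum_{j=1}^s\alpha_j(x)e_{\iota_j(x)}$ with $|\alpha_j(x)|\le1$ and $\iota_j(x)\in[k]$. The letters $A,B,U$ denote nonempty subsets of $[s]$, and a subscript $j$ stands for $\{j\}$. Set
\[
\eta=2^{-s-4}\delta,\qquad \beta=(3s/\eta)^s,\qquad \kappa=1+\log(1+\log m),\qquad T=\lceil10\beta\kappa\rceil .
\]

\step{Part 1:} Choosing the clusters.
Consider all systems of partitions $(\cC_A)_A$ of $[m]$ such that $\iota_j$ is constant on each cell of $\cC_j$, and $\cC_B$ refines $\cC_A$ whenever $B\subseteq A$. Fix a system that minimizes
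\begin{equation}\label{eq:energy}
\sum_j\Ent(\cC_j)-\eta\sum_{|A|\ge2}\Ent(\cC_A),
\end{equation}
where the entropies are taken under the uniform distribution on $[m]$. Let $\cC_A(x)$ be the cell containing $x$, and let $n_A(x)$ be its size. For a random index $X$ with any distribution, define
\[
D_A(X)=\EE\log n_A(X)-\Ent(X\mid\cC_A(X)).
\]
This is the conditional relative entropy of $X$ from the uniform distribution on its cell. By the chain rule, $0\le D_B(X)\le D_A(X)$ for $B\subseteq A$.

\step{Part 1.1} At least $3m/4$ indices $x$ satisfy
\begin{equation}\label{eq:large}
n_j(x)\ge n_0:=\sqrt\Lambda/(8s)\qquad\text{for all }j.
\end{equation}
Let $n'_j(x)$ be the size of the level set of $\iota_j$ containing $x$. One admissible system uses these level sets for $\cC_j$, and the trivial partition for $|A|\ge2$. Comparing with it in \eqref{eq:energy} shows that the average of $\sum_j\log(n'_j(x)/n_j(x))$ is at most $2^s\eta\log m$. By Markov's inequality, all but $m/8$ indices have $n_j(x)\ge m^{-\delta/2}n'_j(x)$ for all $j$. Also, all but $m/8$ indices have $n'_j(x)\ge m/(8sk)$ for all $j$. Since $m^{1-\delta/2}\ge\sqrt\Lambda\,k$, this gives \eqref{eq:large}.

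\step{Part 1.2} For every $X$ and every $A$ with $|A|\ge2$,
\begin{equation}\label{eq:stable}
\eta D_A(X)\le\sum_{j\in A}\big(D_j(X)+\kappa\big).
\end{equation}
First let $X$ be uniform on a set $Z$. Splitting every $\cC_B$ with $B\subseteq A$ along $Z$ gives another admissible system. Minimality therefore implies $\eta\Ent(1_Z\mid\cC_A)\le\sum_{j\in A}\Ent(1_Z\mid\cC_j)$. The binary entropy of $u$ lies between $u\log(1/u)$ and $u\log(e/u)$, so
\[
D_B(X)\le\frac m{|Z|}\Ent(1_Z\mid\cC_B)\le D_B(X)+1 .
\]
This proves \eqref{eq:stable} for such $X$, with $1$ in place of $\kappa$.

Now let $X$ have any law $\nu$. Let $z$ be $-\log\nu(X)$ plus an independent exponential variable of mean $1$. The joint density of $(X,z)$ is $e^{-z}$ on its support, so given $z$, the index $X$ is uniform on a set. Conditioning on $z$ increases $D_B$, on average, by the mutual information $I(X;z\mid\cC_B(X))\in[0,I(X;z)]$. Since $z\ge0$ has mean at most $1+\log m$, its differential entropy is at most $\kappa$. Its differential entropy given $X$ is $1$, so $I(X;z)\le\kappa-1$. Averaging the uniform case over $z$ gives \eqref{eq:stable}.

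\step{Part 2:} Random walks mix inside clusters.
Let $E_A$ be the $m\times m$ matrix that averages over cells: $E_A(x,y)=1/n_A(x)$ if $y\in\cC_A(x)$, and $0$ otherwise. A \emph{word} is a product $F=E_{B_1}\cdots E_{B_n}$ with $n\ge1$, and its \emph{support} is $B_1\cup\dots\cup B_n$. Words are doubly stochastic. We show that, for $|A|\ge2$,
\begin{equation}\label{eq:mix}
F\le2^TE_A\quad\text{entrywise, if $F$ is a product of $T$ words with support $A$.}
\end{equation}
Fix $x,y$ with $F(x,y)>0$. They lie in one cell $C$ of $\cC_A$. Let $X_0,\dots,X_n$ be the chain with transition matrices $E_{B_l}$, started at $x$ and conditioned to end at $y$. Put
\[
u_l=D_{B_l}(X_l),\qquad v_l=D_{B_l}(X_{l-1}).
\]
If $U\supseteq B_l$, then step $l$ does not change the cell of $\cC_U$. Hence
\begin{equation}\label{eq:updown}
D_U(X_l)-D_U(X_{l-1})=\Ent(X_{l-1})-\Ent(X_l)=u_l-v_l .
\end{equation}
The relative entropy of the conditioned chain from the unconditioned one is
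\begin{equation}\label{eq:bridge}
\log\frac1{F(x,y)}=\sum_l\big(\EE\log n_{B_l}(X_l)-\Ent(X_l\mid X_0,\dots,X_{l-1})\big)\ge\sum_lu_l ,
\end{equation}
where the inequality holds because the past determines $\cC_{B_l}(X_l)$.

\step{Part 2.1} Consider one of the $T$ words, and number its steps from $1$. Let $\sigma$ be the sum of $u_l+v_l$ over its steps. We claim that
\begin{equation}\label{eq:block}
D_A(X_0)\le\beta(\sigma+\kappa).
\end{equation}
Let $U_l=B_1\cup\dots\cup B_l$ and $z_l=D_{U_l}(X_0)+\sigma+\kappa$. Then $z_1\le2(\sigma+\kappa)$. Suppose $l\ge2$ and $U_l\ne U_{l-1}$. For $j\in B_l$ we have $D_j(X_{l-1})\le v_l$. For $j\in U_{l-1}$, \eqref{eq:updown} gives $D_j(X_{l-1})\le D_{U_{l-1}}(X_0)+\sigma$. Thus $D_{U_l}(X_{l-1})\le(s/\eta)z_{l-1}$ by \eqref{eq:stable}. Using \eqref{eq:updown} again,
\[
z_l\le(s/\eta)z_{l-1}+2\sigma+\kappa\le(3s/\eta)z_{l-1}.
\]
The set $U_l$ grows at most $s-1$ times, which proves \eqref{eq:block}.

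\step{Part 2.2} Return to the whole chain. Let $d_l=D_A(X_l)$ and $q_l=d_0-\sum_{i\le l}v_i$. By \eqref{eq:updown}, $q_l=d_l-\sum_{i\le l}u_i\le d_l\le\log m$. Since $d_n=\log|C|$, \eqref{eq:bridge} gives $F(x,y)\le e^{q_n}/|C|$. It suffices to prove $q_n\le4\beta\kappa$.

Suppose not. Then every $q_l$ and $d_l$ exceeds $4\beta\kappa$. Across one of the $T$ words, $(q,d)$ changes to $(q-v,d-v+u)$, where $u+v\ge3d/(4\beta)$ by \eqref{eq:block}. Neither $q$ nor $q/d$ increases. If $v\ge d/(4\beta)$, then $q$ shrinks by a factor of at least $1+1/(4\beta)$. Otherwise $u-v\ge d/(4\beta)$, and $q/d$ shrinks by that factor. So $q^2/d$ shrinks by at least $e^{1/(5\beta)}$ across each word. It starts at most $\log m$ and ends at least $1/\log m$. Hence $T\le10\beta\log\log m$, a contradiction. This proves \eqref{eq:mix}.

\step{Part 3:} A weighted Gram matrix.
We split the features, using one coordinate for each pair $(j,C)$ with $C\in\cC_j$. Let $e_{x,j}$ be the unit vector of $(j,\cC_j(x))$, and let $\psi_x=\sum_j\alpha_j(x)e_{x,j}$. The linear map $e_{x,j}\mapsto e_{\iota_j(x)}$ is well defined, sends $\psi_x$ to $\phi_x$, and does not increase $\ell_1$ norms. It therefore suffices to cover some $\psi_x$ by its predecessors.

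Time $t$ runs over $[0,m/2]$, and the index being processed is $x(t)=\lceil2t\rceil$. With $\xi=\zeta/m$, define
\begin{equation}\label{eq:gram}
G(t)=\frac{\xi^2}{2s}\sum_{x,j}e_{x,j}e_{x,j}^\top+\int_0^tg_\tau g_\tau^\top\,d\tau,\qquad g_t=\omega(t)\psi_{x(t)},
\end{equation}
where the weights $\omega(t)\in(0,1]$ are specified in Part 3.2. We usually omit $t$.

\step{Part 3.1} Let $\cH_A$ be the span of the coordinates $(j,C)$ with $j\in A$. Let $\Gamma_A$ be the inverse of the corresponding principal submatrix of $G$, padded with zeros, and put $\Gamma_\emptyset=0$. Then $P_A=\Gamma_AG$ is the orthogonal projection onto $\cH_A$ for the inner product $\langle f,f'\rangle_G=f^\top Gf'$. Moreover,
\begin{equation}\label{eq:nested}
P_B\Gamma_A=\Gamma_B=\Gamma_AP_B^\top\qquad\text{for }B\subseteq A.
\end{equation}
The restriction of $G$ to $\cH_A$ is block diagonal, with one block for each cell of $\cC_A$. So is $\Gamma_B$ for every $B\subseteq A$. Define $K_A$ recursively by $\Gamma_A=\sum_{B\subseteq A}K_B$.

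For $|A|\ge2$, we approximate $\Gamma_A$ by alternating projections. A \emph{sweep} is a list of the sets $A\setminus j$, $j\in A$. Let $B_1,\dots,B_L$ consist of a sweep followed by its reversal, all repeated $T$ times. This list is a palindrome, of length $L=2T|A|$. Define
\[
N=\prod_{l=1}^L(I-P_{B_l}),\qquad Y_l=\Big(\prod_{i<l}(I-P_{B_i})\Big)\Gamma_{B_l},\qquad Y=\sum_{l=1}^LY_l ,
\]
with indices increasing from left to right. Telescoping gives $YG=I-N$ and
\[
R_A:=\Gamma_A-Y=N\Gamma_A .
\]
We have $N=(M^*M)^T$, where $M$ is the product over one sweep and $*$ is the adjoint for $\langle\cdot,\cdot\rangle_G$. As $N$ commutes with $P_A$, the remainder $R_A=NP_AG^{-1}$ is symmetric and positive semidefinite. In particular, $Y$ is symmetric. For singletons, put $R_j=\Gamma_j$.

\step{Part 3.2} Define thresholds $\theta_1=2^{4s}\log(1+s/\xi^2)$ and $\theta_r=\theta_{r-1}^{78sT}$. With $x=x(t)$, set
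\[
\omega(t)^{-2}=\max\Big\{1,\ \max_A\frac{n_A(x)\,\psi_x^\top R_A\psi_x}{\theta_{|A|}}\Big\}.
\]
Since $G\succeq G(0)\succ0$, the weight is a bounded, locally Lipschitz function of $G$ while $x$ is fixed. So \eqref{eq:gram} has a unique solution. By construction,
\begin{equation}\label{eq:admit}
n_A(x(t))\,g_t^\top R_Ag_t\le\theta_{|A|}\quad\text{for all $A$, with equality for some $A$ if $\omega(t)<1$.}
\end{equation}

\step{Part 3.3} At time $t$, the vectors \emph{attached} to $x$ are the $\xi e_{x,j}$, together with the $g_\tau$ for which $\tau\le t$ and $x(\tau)=x$. For a matrix $J$ on the split coordinates, define the $m\times m$ matrix
\[
[J](x,y)=\sup\{|h^\top Jh'|:\ h\text{ attached to }x,\ h'\text{ attached to }y\}.
\]
In \eqref{eq:gram}, the vectors attached to any one index have total mass at most $1$. Therefore, entrywise,
\begin{equation}\label{eq:product}
[JGJ']\le[J][J'].
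\end{equation}
We say that $J$ has \emph{size} $W$ if $[J]\le WS$ at all times, where $S$ is a convex combination of words that does not depend on time. Sizes add under sums. Under the product $JGJ'$, sizes multiply and words are concatenated.

\step{Part 4:} Induction over subsets.
We prove the following by induction on $r=|A|$.
\begin{enumerate}
\item[(a)] $[R_A]\le\theta_r^2E_A$ at all times.
\item[(b)] $K_A$ has size $2\theta_r^2$, using only words with support $A$.
\item[(c)] $\int_0^{m/2}n_A(x(t))\,g_t^\top R_Ag_t\,dt\le2^{-s-3}\theta_rm$.
\end{enumerate}

Let $A=\{j\}$. The matrix $K_j=R_j=\Gamma_j$ is diagonal and nonincreasing in time. When a vector $h$ is first attached to $x$, it satisfies $n_j(x)h^\top\Gamma_jh\le\max\{2s,\theta_1\}=\theta_1$. Cauchy--Schwarz now gives (a) and (b). While $x(t)$ lies in a cell $C\in\cC_j$, the quantity $g_t^\top\Gamma_jg_t$ is the logarithmic derivative of the diagonal entry of $G$ at $(j,C)$. That entry starts at $|C|\xi^2/(2s)$ and increases by at most $|C|/2$. The integral in (c) is thus at most $m\log(1+s/\xi^2)$, as required.

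Now let $r\ge2$. Put $\theta=\theta_{r-1}$ and $W=\theta^{26sT}$, so that $\theta_r=W^3$. By induction, any sum of distinct $K_B$ with $B\subsetneq A$ has size $2^{s+1}\theta^2\le\theta^3-1$. Multiplying by $I-P_{B_l}$ therefore multiplies sizes by at most $\theta^3$. Expanding the $Y_l$ into products of the $K_B$ gives terms of total size at most $\theta^{3L}\le W$. Hence
\begin{equation}\label{eq:Ysize}
\sum_l[Y_l]\le WS ,
\end{equation}
where $S$ is a fixed convex combination of words with support inside $A$. In particular, $SE_A=E_AS=E_A$.

\step{Part 4.1} Long products are spread over the whole cluster. Let $N'$ be a product of at most $2L$ factors of the form $I-P_{A\setminus j}$ that includes $T$ consecutive sweeps. We claim that for each $l$,
\begin{equation}\label{eq:smooth}
N'\Gamma_{B_l}=\sum_{i\in A}J_i,\qquad\text{where $J_i$ has range in $\cH_{A\setminus i}$ and }[J_i]\le WE_A .
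\end{equation}
We also claim that $[N'\Gamma_{B_l}]\le WE_A$.

Start with $J_i=\Gamma_{B_l}$ for the $i$ with $B_l=A\setminus i$, and all other $J_i$ zero. Apply the factors of $N'$ one at a time. For $i\ne j$, let
\[
\Delta_{ij}=\Gamma_{A\setminus i}-\Gamma_{A\setminus\{i,j\}}=\sum_{B:\ j\in B\subseteq A\setminus i}K_B .
\]
To apply $I-P_{A\setminus j}$, make the simultaneous replacements
\[
J_i\leftarrow\Delta_{ij}GJ_i\quad(i\ne j),\qquad J_j\leftarrow-P_{A\setminus j}\sum_{i\ne j}\Delta_{ij}GJ_i .
\]
The conditions on the ranges are preserved. We have $\Delta_{ij}GJ_i=J_i-P_{A\setminus\{i,j\}}J_i$, and $I-P_{A\setminus j}$ annihilates both $J_j$ and $P_{A\setminus\{i,j\}}J_i$. So the new sum is $I-P_{A\setminus j}$ times the old one.

This step multiplies the total size by at most $\theta^6$. It also extends every word by a piece whose support contains $j$. At the end, every word is therefore a product of $T$ words with support $A$. By \eqref{eq:mix}, $\sum_i[J_i]\le2^T\theta^{12L+3}E_A\le WE_A$, which proves both claims. In particular,
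\begin{equation}\label{eq:flat}
[Y_l]\le WE_A\quad\text{for }l>L/2,\qquad [NY_l]\le WE_A\quad\text{for all }l.
\end{equation}

\step{Part 4.2} We next compute time derivatives, writing $g=g_t$. From $\dot G=gg^\top$ we get
\[
\dot\Gamma_B=-\Gamma_Bgg^\top\Gamma_B,\qquad \dot P_B=\Gamma_Bgg^\top(I-P_B).
\]
Thus $\dot N=-\sum_lY_lgg^\top\prod_{i\ge l}(I-P_{B_i})$. By \eqref{eq:nested} and the palindrome property,
\[
\Big(\prod_{i\ge l}(I-P_{B_i})\Big)\Gamma_A
=\Big(\Big(\prod_{i\le L+1-l}(I-P_{B_i})\Big)\Gamma_A\Big)^{\!\top}
=R_A+\sum_{i>L+1-l}Y_i^\top .
\]
Differentiating $R_A=N\Gamma_A$, and using $\Gamma_A=R_A+Y$, now gives
\begin{align}
\dot R_A&=-R_Agg^\top R_A-Ygg^\top R_A-R_Agg^\top Y-\sum_{l+i>L+1}Y_lgg^\top Y_i^\top,\label{eq:Rdot}\\
\dot Y&=-Ygg^\top Y+\sum_{l+i>L+1}Y_lgg^\top Y_i^\top .\label{eq:Ydot}
\end{align}
In each term of these sums, at least one of $l$ and $i$ exceeds $L/2$.

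\step{Part 4.3} Proof of (a). Fix a vector $h$ attached to $x$, and follow $\rho(t)=n_A(x)h^\top R_Ah$ from the time that $h$ is attached. Initially $\rho\le\theta_r$. For $h=g_\tau$, this is \eqref{eq:admit}. For $h=\xi e_{x,j}$, it holds because $G(0)$ is diagonal, so the $P_B$ are coordinate projections and $R_A(0)=0$.

The function $\rho$ changes only while $x(t)\in\cC_A(x)$. At such times, Cauchy--Schwarz and \eqref{eq:admit} give $n_A(x)|g^\top R_Ah|\le\sqrt{\theta_r\rho}$. The first term of \eqref{eq:Rdot} is negative semidefinite. Bounding the others by \eqref{eq:Ysize} and \eqref{eq:flat},
\[
\dot\rho\le S(x,x(t))\big(2W\sqrt{\theta_r\rho}+LW^2\big).
\]
Since $S$ is stochastic and does not depend on time, $\int_0^{m/2}S(x,x(t))\,dt=1/2$. The maximum $\bar\rho$ of $\rho$ therefore satisfies $\bar\rho\le\theta_r+W\sqrt{\theta_r\bar\rho}+LW^2/2$. This implies
\[
\bar\rho\le2\theta_r+W^2\theta_r+LW^2\le\theta_r^2 .
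\]
As $R_A$ is positive semidefinite and block diagonal, (a) follows.

\step{Part 4.4} Proof of (b). Expand $Y$ into signed products $K_{B}GK_{B'}G\cdots$, and group the terms by the union of their index sets. Fix $U\subsetneq A$. The sum of the terms whose union lies in $U$ is obtained from $Y$ by replacing each $B_l$ with $B_l\cap U$. By telescoping, it equals
\[
\Gamma_U-\Big(\prod_l(I-P_{B_l\cap U})\Big)\Gamma_U=\Gamma_U ,
\]
because every factor preserves $\cH_U$ and one of them is $I-P_U$. Hence the terms with union exactly $U$ sum to $K_U$. Since $\Gamma_A=Y+R_A$, the matrix $K_A$ is $R_A$ plus the terms with union $A$. It thus has size $\theta_r^2+W\le2\theta_r^2$, using words with support $A$.

\step{Part 4.5} Proof of (c). Fix a cell $C\in\cC_A$, and restrict all matrices and vectors to its block of $\cH_A$. On this block, $\Gamma_A=G^{-1}$.

Given $f$, let $f_0=f,f_1,\dots,f_r=Mf$ be its successive images during one sweep. Each $P_{A\setminus i}$ annihilates one of these images. Cauchy--Schwarz and Pythagoras therefore give
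\[
\|P_{A\setminus i}f\|_G^2\le s\sum_{j=1}^r\|f_{j-1}-f_j\|_G^2=s\langle f,(I-M^*M)f\rangle_G\le s\langle f,(I-N)f\rangle_G .
\]
The spaces $\cH_{A\setminus i}$ span $\cH_A$, so the eigenvalues of $YG=I-N$ lie in $(0,1]$, and $Y\succ0$. For $u\in\cH_{A\setminus i}$, take $f=(I-N)^{-1}u$. Then $u^\top Y^{-1}u$ equals both $\langle f,(I-N)f\rangle_G$ and $\langle u,P_{A\setminus i}f\rangle_G$. The last display thus implies
\begin{equation}\label{eq:inverse}
u^\top Y^{-1}u\le s\|u\|_G^2\qquad\text{for }u\in\cH_{A\setminus i}.
\end{equation}

Consider $\Psi=\log\det(YG)$. It is zero at time $0$ and is never positive. By \eqref{eq:Ydot},
\begin{equation}\label{eq:Psidot}
\dot\Psi=g^\top G^{-1}g+\operatorname{tr}(Y^{-1}\dot Y)=g^\top R_Ag+\sum_{l+i>L+1}(Y_ig)^\top Y^{-1}(Y_lg).
\end{equation}
To bound one term of this sum, use the identity
\[
Y^{-1}=G(I-N)^{-1}=G+GN+N^\top Y^{-1}N .
\]
By \eqref{eq:product}, \eqref{eq:Ysize} and \eqref{eq:flat}, the matrices $G$ and $GN$ each contribute at most $W^2/|C|$ in absolute value. For the third matrix, \eqref{eq:smooth} writes $NY_lg$ as a sum of at most $s$ vectors $J_jg\in\cH_{A\setminus j}$. By \eqref{eq:product}, each has $\|J_jg\|_G^2\le W^2/|C|$. The same holds for $NY_ig$. By \eqref{eq:inverse} and Cauchy--Schwarz, the third contribution is at most $s^3W^2/|C|$.

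The sum in \eqref{eq:Psidot} is therefore at most $2s^3L^2W^2/|C|$ in absolute value. The block changes only while $x(t)\in C$, which is for a total time of $|C|/2$. Integrating \eqref{eq:Psidot} gives
\[
\int_{x(t)\in C}g^\top R_Ag\,dt\le s^3L^2W^2\le2^{-s-3}\theta_r .
\]
Multiplying by $|C|$ and summing over cells proves (c), and completes the induction.

\step{Part 5:} Some vector is covered.
We first fix $C_s$. Let $\ell=\log\log(16k/\zeta)\ge1$. Both $\kappa$ and $\log\theta_1$ are $O_s(\ell+\log(C_s/\delta))$, and $T=O_s(\delta^{-s}\kappa)$. The implied constants do not depend on $C_s$. Hence
\[
\log\theta_s=(78sT)^{s-1}\log\theta_1=O_s\big(\delta^{-s^2}\ell^s(\log C_s)^s\big).
\]
For $C_s$ large enough, we have $\theta_s^3\le n_0$. By (b), $G^{-1}=\sum_AK_A$ then satisfies $[G^{-1}]\le n_0S$, for a convex combination $S$ of words.

By \eqref{eq:admit} and (c), the total time with $\omega(t)<1$ is at most $m/8$. The indices in \eqref{eq:large} occupy time at least $3m/8$. So there is a time $t$ at which $\omega(t)=1$ and $x=x(t)$ satisfies \eqref{eq:large}. At this time, $\psi_x$ itself is attached to $x$. Substituting \eqref{eq:gram} for the first factor in $\psi_x=GG^{-1}\psi_x$ gives
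\[
\psi_x=\sum_{y\le x}\lambda_y\psi_y+u,\qquad |\lambda_y|\le\tfrac12n_0S(y,x),\qquad\|u\|_1\le\tfrac12n_0\xi .
\]
A word that begins with $E_B$ has $(x,x)$ entry at most $1/n_B(x)\le1/n_0$, because the columns of the remaining product sum to one. Thus $|\lambda_x|\le1/2$. Move this term to the left and divide by $1-\lambda_x$. The resulting coefficients have $\ell_1$ norm at most $n_0\le\Lambda$, and the residual has $\ell_1$ norm at most $n_0\xi\le\zeta$. So $\psi_x$ is covered by its predecessors.
\end{proof}

\subsection{Sparse Features Give Accurate Values and Policies}

We now apply Theorem~\ref{thm:core} to three settings. The second and third statements use known reductions, from \citet{yin2022} and \citet{du2020b} respectively, with their coverage tests replaced by \eqref{eq:cover}. In each case, $\Lambda$ takes the place of the factor $\sqrt k$ that dense features require. The agent never enumerates the states or the sets of active features.

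\begin{theorem}[Evaluation and control]\label{thm:rl}
Under Assumption 1, let $\Lambda$ and $m$ be as in \eqref{eq:params} with $\zeta=\eps/b$, and let $p\in(0,1)$.
\begin{enumerate}
\item Suppose that $V^\pi$ is $(\eps,b)$-linear. On any stream of states, even one chosen adaptively, an agent with resets can predict every value to within $4\Lambda\eps$, with probability at least $1-p$. It uses $\tilde O(m\,\eps^{-2}(1-\gamma)^{-3})$ transitions in total.
\item Suppose that $Q^\pi$ is $(\eps,b)$-linear for every deterministic stationary $\pi$. Given a start state $x_0$, an agent with resets can find a policy $\hat\pi$ such that
\[
V^*(x_0)-V^{\hat\pi}(x_0)\le10\Lambda\eps/(1-\gamma)^2
\]
with probability at least $1-p$. It uses $\tilde O(m^2\eps^{-2}(1-\gamma)^{-4})$ transitions.
\item Suppose that transitions and rewards are deterministic, every episode terminates, and $Q^*$ is $(\eps,b)$-linear. Suppose also that $V^*(x)-Q^*(x,a)>8\Lambda\eps$ for every suboptimal action. Then an agent without resets can act optimally in all but fewer than $m$ episodes, for any sequence of start states.
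\end{enumerate}
\end{theorem}

\begin{proof}
In the first two statements, a label is the average of $n$ fresh rollouts of length $H$, where
\[
H=\Big\lceil\frac1{1-\gamma}\log\frac2{\eps(1-\gamma)}\Big\rceil,\qquad
n=\Big\lceil\frac{2\log(2/p')}{\eps^2(1-\gamma)^2}\Big\rceil,\qquad p'=\frac p{m^2(H+1)} .
\]
Truncation changes a value by at most $\gamma^H/(1-\gamma)\le\eps/2$. By Hoeffding's inequality, each label is within $\eps$ of its target with probability at least $1-p'$, conditionally on the past.

\textbf{For the first statement}, Theorem~\ref{thm:core} shows that fewer than $m$ labels are requested. A union bound and \eqref{eq:predict} finish the proof.

\textbf{For the second statement}, the core set consists of state-action pairs. Call a state covered if all its actions are covered. The agent works in passes, during which the core set is fixed. A pass starts from a fixed deterministic policy $\pi_0$. For $i=0,\dots,H-1$, it labels the core set with estimates of $Q^{\pi_i}$. It lets $\pi_{i+1}$ be greedy for the resulting predictions at covered states, and equal to $\pi_0$ elsewhere. It then runs $n$ rollouts of $\pi_H$ from $x_0$. If any rollout in the pass met an uncovered state, the agent adds one uncovered pair to the core set and starts a new pass. Otherwise it returns $\pi_H$. There are at most $m$ passes.

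Couple each pass with an ideal pass that uses the same randomness. Its policies $\tilde\pi_i$ are defined in the same way, except that $\tilde\pi_{i+1}$ is greedy for the true $Q^{\tilde\pi_i}$ at uncovered states. The two passes agree until an uncovered state is met. In the last pass they therefore collect the same data, and $\pi_H=\tilde\pi_H$ on covered states.

With probability at least $1-p$, two things hold in every ideal pass. First, all labels are within $\eps$. Second, if $\tilde\pi_H$ meets an uncovered state in a rollout from $x_0$ with probability above $\eps(1-\gamma)$, then one of the final rollouts does so. On this event, \eqref{eq:predict} shows that $\tilde\pi_{i+1}$ is within $8\Lambda\eps$ of greedy for $Q^{\tilde\pi_i}$ at every state. Hence $V^{\tilde\pi_{i+1}}\ge V^{\tilde\pi_i}-8\Lambda\eps/(1-\gamma)$. Substituting this into the Bellman equation for $\tilde\pi_{i+1}$ gives
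\[
\|V^*-V^{\tilde\pi_{i+1}}\|_\infty\le\gamma\|V^*-V^{\tilde\pi_i}\|_\infty+8\Lambda\eps/(1-\gamma).
\]
So $\tilde\pi_H$ is suboptimal by at most $\eps/2+8\Lambda\eps/(1-\gamma)^2$. In the last pass, the second property gives $|V^{\pi_H}(x_0)-V^{\tilde\pi_H}(x_0)|\le\eps+\eps/2$. The bound follows.

\textbf{For the third statement}, the agent keeps pairs labelled with their exact $Q^*$ values. It takes an uncovered action when there is one, and otherwise acts greedily. By \eqref{eq:predict} and the gap condition, its greedy actions are optimal. If an episode includes an uncovered action, then the return observed from the last such action is its $Q^*$ value. The agent adds that one pair at the end of the episode. By Theorem~\ref{thm:core}, this happens fewer than $m$ times.
\end{proof}

\section{Lower Bounds}

Theorem~\ref{thm:core} uses more than $k$ states, and its amplification grows quickly with $s$. We now show that both are unavoidable, even if the agent knows all the feature vectors in advance. As explained in Section~2, it suffices to construct large separated families.

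\begin{theorem}[Limits of sparsity]\label{thm:lower}
The following families of binary vectors in $\RR^k$ exist, with $\|w_y\|_\infty\le k$ for all $y$.
\begin{enumerate}
\item For integers $\Delta,h\ge1$ and $k\ge4(13\Delta)^{2h+1}$, there are $\Delta k$ vectors that are $3$-sparse and $2^h$-separated.
\item For integers $c\ge1$ and $s\ge256c$, and arbitrarily large $k$, there are $k^c$ vectors that are $s$-sparse and $2^{r-1}$-separated, where $r=\lfloor\sqrt{s/c}/16\rfloor$.
\item For integers $c,c'\ge1$ and arbitrarily large $k$, there are $k^c$ vectors that are $s$-sparse and $(s\log k)^{c'}$-separated, for some $s$.
\end{enumerate}
\end{theorem}

By the first statement, sampling $O(k)$ states forces amplification $k^{\Omega(1)}$, and sampling $k^{1+\delta}$ states forces $2^{\Omega(1/\delta)}$. By the third, no agent that samples polynomially many states has amplification polynomial in $s$ and $\log k$.

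\begin{proof}
\textbf{For the first statement}, we build a hypergraph on the $k$ features, whose triples are the states. We keep all degrees at most $6\Delta$, so a ball of radius $2h+1$ has at most $(13\Delta)^{2h+1}\le k/4$ features. While there are fewer than $\Delta k$ triples, more than $k/2$ features have degree below $6\Delta$. We can therefore add a triple of such features at pairwise distances above $2h+1$. This never creates a cycle of length at most $2h+2$.

Given a triple $y$, put weight $\frac13(-\frac12)^i$ on the features at distance $i\le h$ from $y$, and zero on the rest. The weights on $y$ sum to $1$. If another triple has its nearest feature at distance $i\le h$, then its other two features are at distance $i+1$, as there are no short cycles. Its weights sum to $0$ if $i<h$, and to $\pm2^{-h}/3$ if $i=h$.

\textbf{For the second statement}, let $a=4c$ and $n=a^s$, and take a prime $q\ge n$. The states are the $q^{n/2}$ words of a Reed--Solomon code over $\mathbb F_q$ of length $n$ and dimension $n/2$. Distinct states agree in fewer than half of their positions. Index the positions by $z\in[a]^s$. Tiling $j$ has one binary feature for each possible restriction of a word to the positions with $z_j=1$. Each state activates $s$ features, and $k=sq^{n/a}$ satisfies $k^c\le q^{n/2}$.

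Fix $y$. For a state $x$ and $J\subseteq[s]$, let $f(J)$ be the fraction of positions on which $x$ and $y$ agree, among those with $z_j=1$ for all $j\in J$. If $j\in J$, then $f(J)$ is determined by the active feature of $x$ in tiling $j$. So there is a $w_y$, with $\|w_y\|_\infty\le2^r$, such that
\[
\phi(x)^\top w_y=\EE_S\sum_{\emptyset\ne J\subseteq S}(-1)^{|J|+1}f(J)^r
=f(\emptyset)^r-(-1)^r\,\EE_S\,\partial_S(f^r)(\emptyset).
\]
Here $S$ is a uniformly random $r$-subset of $[s]$, $\partial_jf(J)=f(J\cup j)-f(J)$, and $\partial_S=\prod_{j\in S}\partial_j$. If $x=y$, then $f\equiv1$ and the value is $1$. If $x\ne y$, then $f(\emptyset)^r\le2^{-r}$. It remains to bound the last term by $2^{-r}$.

For $S'$ disjoint from $J$, and $z$ uniform,
\[
\partial_{S'}f(J)=\EE\Big[1\{x_z=y_z\}\prod_{j\in S'}\big(a\,1\{z_j=1\}-1\big)\ \Big|\ z_j=1\text{ for }j\in J\Big].
\]
The products for different $S'$ are orthogonal, with squared norms $(a-1)^{|S'|}$. Bessel's inequality and Cauchy--Schwarz give
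\begin{equation}\label{eq:bessel}
\sum_{|S'|=i,\ S'\cap J=\emptyset}|\partial_{S'}f(J)|\le(as)^{i/2}.
\end{equation}
The discrete product rule gives
\[
\partial_S(f^r)(\emptyset)=\sum_{S=S_1\sqcup\dots\sqcup S_r}\ \prod_{l=1}^r\partial_{S_l}f(S_{l+1}\cup\dots\cup S_r),
\]
where parts may be empty. Take absolute values and sum over $S$. There are at most $4^r$ choices for the sizes of the parts. For each choice, sum first over $S_1$, which appears only in the first factor, then over $S_2$, and so on, applying \eqref{eq:bessel} each time. Since $\binom sr\ge(s/r)^r$,
\[
\EE_S|\partial_S(f^r)(\emptyset)|\le\frac{4^r(as)^{r/2}}{(s/r)^r}=\big(4r\sqrt{a/s}\big)^r\le2^{-r}.
\]

\textbf{For the third statement}, use the second to fix $m_0\ge k_0^{2c+2}$ vectors in $\RR^{k_0}$ that are $s_0$-sparse and $s_0^{4c'}$-separated. For even $n$, a greedy choice gives at least $(m_0/4)^{n/2}\ge k_0^{cn}$ sequences of $n$ of these vectors, any two differing in at least $n/2$ places. For each sequence, take the tensor product of its vectors and the tensor product of their weights. This family has $k=k_0^n$ and $s=s_0^n$, and is $s^{2c'}$-separated. Finally, $s\ge\log k$ for large $n$.
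\end{proof}

\section{Conclusion}

In this work, we asked what sparsity of a representation guarantees for reinforcement learning. We proved that any fixed bound on the number of active features reduces the amplification of approximation error from about $\sqrt k$ to $k^{o(1)}$, using an almost linear number of states selected online. The guarantee covers tile coding and learned sparse codes alike, for both evaluation and control.

The result is asymptotic in $k$. The constant $C_s$ is very large, so the bound is not numerically informative at the sizes used in experiments. Theorem~\ref{thm:lower} shows that a superpolynomial dependence on $s$ is necessary, but leaves a wide gap. It remains open whether the amplification can be made independent of $k$ for fixed $s$ and $\delta$, and whether temporal difference methods can obtain a similar guarantee.

\end{document}
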